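# Almost Greedy Fictitious Play Need Not Converge

Claude

*Autonomous unpublished manuscript*

## Abstract

Almost Greedy Fictitious Play, proposed by Markakis and Santorinaios, moves towards a pair of best responses with the stepsize in $[\delta,1]$ that minimizes the duality gap. It was claimed to reach a gap of $O(\sqrt\delta)$ at rate $O(1/T)$, with instance dependent constants. We show that it need not converge at all. In one nondegenerate $4\times4$ zero-sum game with payoffs in $[0,1]$, from an open set of initial profiles, the gap stays above $1/25$ forever, for every fixed $\delta\le10^{-3}$ and every tie-breaking rule. Under lexicographic tie-breaking, the same holds for all adaptive choices $\delta_t\le10^{-3}$.

We then consider all rules that choose a stepsize in $[\delta,1]$ at least as good as $\delta$. For every $n\ge19$ and $\delta\in(0,1)$ we construct a game, depending on $\delta$ and with at most $n$ strategies per player, in which all these rules stall from a given pure profile at a gap of $\Omega_n(\delta^{27/n})$, without meeting a tie. If $\delta$ is chosen from $n$ and the target accuracy $\epsilon$ alone, the best worst-case number of iterations in this class is $\epsilon^{-\Theta(n)}$ as $\epsilon\to0$.

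## 1 Introduction

Large zero-sum games are often solved by iterative methods that only compute best responses. The oldest of these is Fictitious Play (Brown, 1951), in which both players shift a fraction $1/(t+1)$ of their probability to a best response at iteration $t$. Its continuous-time version closes the duality gap at rate $O(1/T)$, but the discrete algorithm can be far slower.

Markakis and Santorinaios (2026) proposed to recover the continuous rate by a line search. Their algorithm, *Almost Greedy Fictitious Play* (AGFP), takes the stepsize in $[\delta,1]$ that minimizes the duality gap, where the lower bound $\delta$ keeps it from halting at a tie. Their main theorem states that, for small $\delta$, AGFP converges to an $O(\sqrt{\delta/\kappa_A})$-Nash equilibrium at rate $O(1/(\kappa_AT))$, with $\kappa_A$ depending only on the game. Their experiments on random $n\times n$ games suggest the rate $O(n/T)$. It is natural to ask whether $\kappa_A$ can be replaced by a function of the dimension.

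To see the obstacle, consider the following game, where the strategies of each player are named $1.1,-1.1,1,-1$, in this order:

$$
A=\frac1{100}\begin{pmatrix}-121&121&-111&109\\121&-121&109&-111\\-109&111&-100&100\\111&-109&100&-100\end{pmatrix}.\tag{1}
$$

Let $q$ be the mean of the row player's strategy and $-p$ the mean of the column player's. Suppose that the probabilities of $\pm1.1$, summed over both players, equal $1$. Table 1 lists four steps, each towards a pair of best responses. They trace a square, and the duality gap equals $0.11$ on all of it.

| From $(p,q)$ | Best responses | Stepsize | To $(p,q)$ |
|---|---|---|---|
| $(0.1,\,0)$ | $(1.1,\,1)$ | $1/11$ | $(0,\,0.1)$ |
| $(0,\,0.1)$ | $(-1,\,1.1)$ | $1/11$ | $(-0.1,\,0)$ |
| $(-0.1,\,0)$ | $(-1.1,\,-1)$ | $1/11$ | $(0,\,-0.1)$ |
| $(0,\,-0.1)$ | $(1,\,-1.1)$ | $1/11$ | $(0.1,\,0)$ |

*Table 1: A cycle along which the duality gap is constant.*

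This cycle requires a particular resolution of many ties. Slightly outside the square, however, the gap decreases very slowly along each side, and the line search has to follow the side to its end. We will show that steps of size $\delta$ do not free the algorithm.

### 1.1 Contributions

All gaps in this subsection refer to payoffs normalized to $[0,1]$.

We first prove that AGFP stays trapped in game (1). From an open set of initial profiles, its gap always exceeds $1/25$, for every fixed $\delta\le10^{-3}$ and every tie-breaking rule, and also for all adaptive $\delta_t\le10^{-3}$ under lexicographic tie-breaking (Theorem 1). Hence the convergence theorem of Markakis and Santorinaios is false as stated, and no other instance dependent constant can repair it. If the game may depend on $\delta$, the failure is as large as possible: on an open set of $6\times6$ games, AGFP has a cycle without ties whose gap is arbitrarily close to $1$ (Theorem 2).

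We then ask how much a different line search can recover. We consider every rule whose step lies in $[\delta,1]$ and gives a gap no larger than the step $\delta$ would. For each $k$ and $\delta$ we construct a game with at most $9k+19$ strategies per player, and a pure start, from which all such rules stall at a gap of $\Omega_k(\delta^{3/(k+5)})$ (Theorem 3). Thus, for fixed $n\ge19$ and with $\delta$ chosen from $n$ and $\epsilon$ alone, they need $\Omega_n(\epsilon^{-n/27})$ iterations in the worst case. One simple rule in the class needs only $O_n(\epsilon^{-2n})$ iterations, so the exponent is tight up to a constant factor (Corollary 2).

### 1.2 Related Work

Robinson (1951) proved that Fictitious Play converges in zero-sum games, and Shapiro (1958) extracted the rate $O(t^{-1/(m+n-2)})$ for $m\times n$ games. Our upper bound adapts their induction. The continuous-time rate is due to Harris (1998). Daskalakis and Pan (2014) obtained the lower bound $\Omega(t^{-1/n})$ under adversarial tie-breaking. Without ties, Wang (2025) obtained $\Omega(t^{-1/3})$, and Abernethy, Lazarsfeld and Wibisono (2026) obtained $\Theta(t^{-1/k})$ with $(k+1)^2-5$ strategies, that is, an exponent of order $1/\sqrt n$.

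These lower bounds concern the stepsize $1/(t+1)$ and do not apply to a line search. In Section 4 we borrow three ideas from the last two papers: nesting Rock-Paper-Scissors games, repeatedly resetting one copy of a smaller game, and adding a strategy that creates the initial payoffs. Their resets rest on polynomial identities for the numbers of plays. Ours must work under geometric discounting, and it uses only three new strategies per level. We also use the orbit of period three of constant-stepsize play in Rock-Paper-Scissors, a dynamic studied by Bednarik and Hofbauer (2017) and by Gaivão and Peixe (2019).

Fictitious Play is an instance of the Frank-Wolfe method for saddle points (Gidel, Jebara and Lacoste-Julien, 2017), which converges with vanishing, nonsummable stepsizes (Hough, 2026). The failure in Theorem 1 is closer in spirit to the example of Powell (1973), where coordinate descent with exact line search approaches a polygon on which the objective is constant.

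## 2 Preliminaries

**Notation.** The row player maximizes $x^\top Ay$ and the column player minimizes it. We write $z=(x,y)$ for a profile of mixed strategies, $e_i$ for a pure strategy, and $\mathbf 1$ for the all-ones vector. All norms are maximum norms.

**Definition 1 (Duality gap).** The duality gap of $z=(x,y)$ is $\psi(z)=\max_ie_i^\top Ay-\min_jx^\top Ae_j$.

The function $\psi$ is convex and piecewise linear, and every $\epsilon$-Nash equilibrium has $\psi\le2\epsilon$.

### 2.1 Almost Greedy Fictitious Play

At iteration $t$, the algorithm selects a pair $(i,j)$ of pure best responses at $z_{t-1}$ and considers the segment
$$z(\eta)=(1-\eta)z_{t-1}+\eta(e_i,e_j).$$
It sets $z_t=z(\eta_t)$, where $\eta_t$ minimizes $\psi(z(\eta))$ over $[\delta,1]$. A *tie-breaking rule* is any way of selecting $(i,j)$. It may depend on the history and treat the players differently. A positive affine rescaling of the payoffs does not change the iterates.

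**Lemma 1 (Slope of a piece).** On an interval of stepsizes $\eta<1$ where $(i',j')$ is a pair of best responses at $z(\eta)$, the slope of $\psi(z(\eta))$ has the sign of $J-\psi(z(\eta))$, where $J=A_{i'j}-A_{ij'}$.

*Proof.* On this interval, $\psi$ agrees with the affine function $e_{i'}^\top Ay(\eta)-x(\eta)^\top Ae_{j'}$, whose value at $\eta=1$ is $J$. ∎

In particular, $J=0$ as long as the selected strategies remain best responses.

## 3 Non-convergence of Almost Greedy Fictitious Play

Let $\mu=1/10$ and $a=1+\mu$. Game (1) has strategies $\alpha,\beta\in\{a,-a,1,-1\}$ and payoffs
$$A_{\alpha\beta}=-\alpha\beta-c(\alpha)+c(\beta),\qquad c(\pm a)=\mu^2,\quad c(\pm1)=0 .$$
We describe a profile by the three coordinates
$$p=-\sum_\beta\beta y_\beta,\qquad q=\sum_\alpha\alpha x_\alpha,\qquad \omega=x_a+x_{-a}+y_a+y_{-a}-1\in[-1,1].$$
The row player's best responses maximize $\alpha p-c(\alpha)$, and the column player's maximize $\beta q-c(\beta)$. Therefore
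$$\psi=h(p)+h(q)+\mu^2(1+\omega),\qquad h(p)=\max\{|p|,\ a|p|-\mu^2\}.\tag{2}$$
The row player's best response is $\operatorname{sign}(p)$ for $0<|p|<\mu$ and $a\operatorname{sign}(p)$ for $|p|>\mu$, with two-way ties at $0$ and $\pm\mu$. The same holds for the column player and $q$. So the game is nondegenerate, and by (2) its only equilibrium is $x=y=(0,0,\frac12,\frac12)$.

The relabeling $(\alpha,\beta)\mapsto(\beta,-\alpha)$ acts on profiles as the rotation $(p,q,\omega)\mapsto(q,-p,\omega)$. It preserves $\psi$ and maps pairs of best responses to pairs of best responses. We may therefore rotate the coordinates whenever convenient.

### 3.1 Analysis of the Trap

We analyze one side of the square. In the next two lemmas, $\delta\le10^{-3}$, and the lower bound of the line search may vary in $[0,\delta]$ between iterations.

**Lemma 2 (Long step).** Suppose that $p>\mu$ and $q\ge0$, and that $d=p+q-\mu$ satisfies $d\le1/20$ and $d+\mu^2\omega>0$. If the pair $(a,1)$ is selected, the stepsize satisfies $1-\eta=1/(a-q)$, and the new coordinates are $\big((1-\eta)d,\ \mu,\ (1-\eta)\omega\big)$.

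*Proof.* The profile $(a,1)$ has coordinates $(-1,a,0)$, so both $p+q-\mu$ and $\omega$ vanish there. Along the segment, these two quantities are multiplied by $1-\eta$. The second coordinate starts at $q<d\le1/20$ and reaches $\mu$ at the stepsize $\eta^*$ with $1-\eta^*=1/(a-q)$. Thus $\eta^*>1/21>\delta$. At $\eta^*$ the first coordinate is $(1-\eta^*)d\in(0,\mu)$.

The gap has two pieces on $[0,\eta^*]$. On the first, $(a,1)$ is still a pair of best responses and the gap decreases. On the second, the first two coordinates lie in $[0,\mu]$, and (2) gives
$$\psi=\mu+\mu^2+(1-\eta)(d+\mu^2\omega).$$
This is strictly decreasing and at most $0.17$. Just after $\eta^*$, the best responses are $(1,a)$ and $J=A_{1,1}-A_{a,a}=0.21$, so the gap increases by Lemma 1. By convexity, $\eta^*$ is the unique minimizer. ∎

After a rotation, a long step ends at a *corner*: a profile with $p=\mu$ and $-1/20\le q<0$.

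**Lemma 3 (Short steps).** From a corner, AGFP moves towards $(1,-1)$ or $(a,-1)$ until it first selects $(a,1)$. It makes at least one such step, and after each of them $p>\mu$ and $0\le q\le a\delta$.

*Proof.* The pairs available at a corner are $(1,-1)$ and $(a,-1)$, with coordinates $(1,1,-1)$ and $(1,a,0)$. Along either segment, $p>\mu$ for $\eta>0$. While $q<0$, the best responses are $(a,-1)$, so $J\in\{0.09,\,0\}$, whereas $\psi\ge\mu$. Thus the gap decreases from its initial value, which is at most $0.17$. Just after $q=0$, the best responses are $(a,1)$ and $J>2$, so the gap increases.

Hence the step either ends at $q=0$, or passes this point and has size at most $\delta$. In both cases $0\le q\le a\delta$. If $q>0$, the only pair of best responses is $(a,1)$. If $q=0$, the rule may also select $(a,-1)$. The gap increases in that direction, so the step has size at most $\delta$ and the same conclusions hold again. ∎

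It remains to show that the hypothesis $d+\mu^2\omega>0$ of Lemma 2 never fails. Steps towards $(1,-1)$ lower $\omega$, and we must check that they raise $d$ enough to compensate. Let
$$U=\{z:\ p>0.1,\quad q>0,\quad p+q<0.15,\quad \omega>1/2\}.$$
This set is relatively open. It contains the profile $x^0=(0.51,0.49,0,0)$, $y^0=(0.45,0.55,0,0)$.

**Theorem 1 (Non-convergence).** Run AGFP on game (1) from any $z_0\in U$, in either of the following settings:

(a) $\delta\in[0,10^{-3}]$ is fixed and the tie-breaking rule is arbitrary;

(b) the lower bounds $\delta_t\in[0,10^{-3}]$ are chosen arbitrarily and ties are broken lexicographically.

Then $\psi(z_t)>1/10$ for all $t$. After normalizing the payoffs to $[0,1]$, the gap always exceeds $1/25$.

*Proof.* We show that the run consists only of the long and short steps above. Every iterate then has $|p|+|q|>\mu$, and (2) gives the claim. Normalization divides the gap by $2.42$. In setting (b), put $\delta=10^{-3}$.

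Give $z_t$ the *weight* $\prod_{l\le t}(1-\eta_l)^{-1}$. When profiles are multiplied by their weights, each step just adds some weight to the selected pair. By Lemma 2, the first step leads to a corner. Number the corners $s=0,1,\dots$, let $W_s$ be the weight at corner $s$, and put $D_s=-W_sq$ and $N_s=W_s\omega$ there. Lemma 2 gives $0<D_0<1/20$ and $N_0>1/2$.

Suppose that corner $s$ has been reached. If $(a,1)$ is never selected afterwards, Lemma 3 finishes the proof. Otherwise, let $\tau_s$ be the weight added by the short steps from this corner, and let $\tau'_s\le\tau_s$ be the part added to $(1,-1)$. Put $V_s=W_s+\tau_s$. When $(a,1)$ is selected, we have
$$V_s(p-\mu)=0.9\tau_s,\qquad o_s:=V_sq=-D_s+\tau_s'+1.1(\tau_s-\tau_s').$$
Together with Lemma 3, this gives
$$0\le o_s\le1.1\,\delta V_s,\qquad D_s/1.1\le\tau_s\le D_s+o_s.\tag{3}$$
The values of $V_sd$ and $V_s\omega$ at this moment are
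$$D_{s+1}=0.9\tau_s+o_s\le0.9D_s+2.09\,\delta V_s,\qquad N_{s+1}=N_s-\tau'_s.\tag{4}$$
In particular, $d\le0.045+2.09\,\delta<1/20$. It now suffices to prove
$$100D_{s+1}+N_{s+1}>0.\tag{5}$$
Indeed, Lemma 2 then leads to corner $s+1$, with the values in (4), and
$$V_{s+1}\ge W_{s+1}=(a-q)V_s\ge1.098\,V_s.\tag{6}$$

In setting (b), both players prefer $\pm a$ to $\pm1$, and this preference is unchanged by rotations. Hence all $\tau'_l$ vanish, $N_{s+1}=N_0>0$, and (5) holds.

In setting (a), we bound each earlier $\tau_{s-j}$ in two ways. First, (3) and (4) give $\tau_{l+1}\ge\frac9{11}\tau_l$, so
$$\tau_{s-j}\le(11/9)^j\tau_s.$$
Second, (4) and (6) give $D_l\le0.9^lD_0+10.6\,\delta V_l$ for $l\le s$ by induction, because $0.9\cdot10.6+2.09\le1.098\cdot10.6$. By (3), $\tau_l\le0.9^lD_0+12\,\delta V_l$. The last short step from corner $s$ has size at least $\delta$, so $\delta V_s\le\tau_s$. Therefore
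$$\tau_{s-j}\le0.9^{s-j}D_0+12\cdot1.098^{-j}\,\tau_s .$$
We use the first bound for $j\le7$ and the second for $j\ge8$. Since $\sum_{j=0}^7(11/9)^j<18$ and $12\sum_{j\ge8}1.098^{-j}<64$, we obtain $\sum_{l\le s}\tau_l\le10D_0+82\tau_s$. Finally,
$$100D_{s+1}+N_{s+1}\ge90\tau_s+N_0-10D_0-82\tau_s>0.\qquad∎$$

A larger fixed $\delta$ does not give convergence either. Pure profiles have $|p|,|q|\ge1$, so (2) implies $\psi(z_{t-1})+\psi(z_t)\ge2\eta_t\ge2\delta$ for all $t$.

**Corollary 1 (Pure initialization).** The conclusion of Theorem 1 also holds in a $5\times5$ game from a pure initial profile.

*Proof.* Add the mixtures $x^0$ and $y^0$ as pure strategies and start there. They are never best responses, because $a$ and $-a$ are never best responses simultaneously. ∎

Markakis and Santorinaios define $\kappa_A$ as a supremum, over non-equilibrium profiles, of the separation between best and other responses divided by the gap. It is positive for game (1) and independent of $\delta$, so Theorem 1(a) contradicts their Theorem 1. Their proof uses this supremum as a lower bound at every iterate, whereas the corresponding infimum is zero in game (1). It also applies the identity $\psi(z(\eta))=(1-\eta)\psi(z(0))$ to the whole step, although the line search can pass a change of best responses. Their argument for adaptive $\delta_t$ imposes only upper bounds on $\delta_t$, and Theorem 1(b) shows that no such bounds suffice.

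### 3.2 A Cycle Without Ties

Game (1) relies on exact relations among its entries. Once $\delta$ is fixed, neither such relations nor ties are needed.

**Theorem 2 (Cycling near the largest gap).** For all $\delta,\epsilon\in(0,1)$ there is a nonempty open set of $6\times6$ games with payoffs in $[0,1]$ in which AGFP, from a pure initial profile, has period six, meets no ties, and always has gap greater than $1-\epsilon$.

*Proof.* Fix $H$ with $\max\{1/2,1-\epsilon\}<H<1$ and let $\xi=\delta(1-H)/4$. Take strategies $v_s,w_s$ for $s\in\mathbb Z_3$, and let $G$ be the skew-symmetric matrix whose positive entries are
$$G(w_s,v_s)=H,\qquad G(v_{s+1},v_s)=G(w_{s+1},v_s)=H-\xi,$$
$$G(v_{s+1},w_s)=1,\qquad G(w_{s+1},w_s)=(1+H)/2 .$$
In the game with entries $(1+G_{ij})/2$, the gap of $(x,x)$ is $\max_i(Gx)_i$.

Suppose that both players are at $v_s$. The unique best response is $w_s$. After a step $\eta\ge\delta$, the payoff of $w_{s+1}$ in $G$ is at least $H-\xi+\delta(1-H)/2>H$. The payoff of $v_{s+1}$ is larger still and increases with $\eta$, and all other payoffs are at most $H$. So the step is $\delta$, and the next best response is uniquely $v_{s+1}$.

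Along the segment to $v_{s+1}$, the payoff of $w_{s+1}$ decreases strictly to $H$, and $w_{s+1}$ is the unique best response at the endpoint. By convexity, the step is $1$. This gives a cycle of period six with gap at least $H$.

The cycle is determined by finitely many strict inequalities: the uniqueness of the best responses, positive slopes at $\eta=\delta$, and negative slopes at $\eta=1$. They persist under all small perturbations of the matrix. ∎

## 4 Other Line Searches

In both examples the algorithm travels far for a negligible improvement. This suggests a more careful line search, and we now determine what that can achieve.

**Definition 2 ($\delta$-greedy rule).** Let $\delta\in(0,1)$. A stepsize rule is *$\delta$-greedy* if it always chooses $\eta_t\in[\delta,1]$ with $\psi(z(\eta_t))\le\psi(z(\delta))$.

Such a rule may be randomized, have memory, and know the game. Examples are AGFP, AGFP with a cap on its steps, and the constant stepsize $\delta$.

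### 4.1 Locking the Stepsize

Write $r=1-\delta$. An *orbit* of a skew-symmetric matrix $A$ is a sequence
$$u_{t+1}=ru_t+Ae_{i_t},$$
where the *leader* $i_t$ is a maximal coordinate of $u_t$. Up to a factor $\delta$, this is how the payoff vector evolves under the constant stepsize $\delta$. Let $B$ be the Rock-Paper-Scissors matrix, that is, the skew-symmetric matrix on $\{R,P,S\}$ with $B_{PR}=B_{SP}=B_{RS}=1$.

We first show that playing $B$ in parallel leaves a $\delta$-greedy rule no choice.

**Lemma 4 (Locking).** Let $A$ be a skew-symmetric $n\times n$ matrix with entries in $[-1,1]$. Let $(u_t)_{t\ge0}$ be an orbit with unique leaders and $u_0\in[0,1/\delta]^n$. There is a game with $3n+1$ strategies per player and payoffs in $[0,1]$, and a pure initial profile, from which every $\delta$-greedy rule meets only unique best responses, always takes the step $\delta$, and satisfies
$$\psi(z_t)\ge\tfrac1{16}\big(r^t+\delta+\delta\max u_t\big).$$

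*Proof.* Let $w=1/(1+r+r^2)$ and $v_0=(1+w,\ r^2w,\ 1+rw)$. Since $(1-r^3)w=\delta$,
$$rv_0+Be_R=(1+rw,\ 1+w,\ r^2w)-\delta\mathbf 1 .$$
So in the orbit of $B$ from $v_0$, the vector $v_t$ is a cyclic shift of $v_0$ minus $(1-r^t)\mathbf 1$. Its leaders $o_t$ are unique and follow the order $R,P,S,R,\dots$. Moreover, $\max v_t\ge w>1/4$ and $v_t(o_{t+1})\le r^2w$.

Define a skew-symmetric matrix $G$ on the pairs $(i,o)$ and one further strategy $\star$ by
$$G\big((i,o),(i',o')\big)=A_{ii'}+4B_{oo'},\qquad G\big((i,o),\star\big)=1+\delta u_0(i)+4\delta v_0(o).$$
Its entries lie in $[-16,16]$. We use the game with entries $(16+G_{ij})/32$, in which $\psi(x,x)=\max(Gx)/16$. Both players start at $\star$.

Suppose that the first $t$ steps had size $\delta$ and selected $(i_l,o_l)$ for $l=0,\dots,t-1$. The payoff of $(i,o)$ in $G$ is then $r^t+\delta u_t(i)+4\delta v_t(o)$, and the payoff of $\star$ is nonpositive. We have $\max u_t\ge0$, because $u_{l+1}(i_l)=r\max u_l$. Hence $(i_t,o_t)$ is the unique best response of both players, and the bound on the gap holds.

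By the same formula, the unique best response after a further step $\delta$ is $(i_{t+1},o_{t+1})$. Its payoff against $(i_t,o_t)$ is at least $-1+4=3$. Its current payoff is at most $1+1+4\delta r^2w<3$, since $\delta\|u_t\|\le1$, $\delta r\le1/4$ and $rw<1$. So the gap has positive slope at $\eta=\delta$. By convexity, every larger step is strictly worse, and the rule must take $\delta$. ∎

### 4.2 A Slow Orbit

We now construct an orbit whose maximum stays large forever. For any orbit, define the *slack vector* and the *gain* by
$$\sigma_t=(\max u_t)\mathbf 1-u_t,\qquad \gamma_t=\sigma_{t+1}(i_t)=\max u_{t+1}-r\max u_t .$$
The gain lies between $0$ and the largest entry of the matrix, and it is zero unless the leader changes. The *margin* at time $t$ is the smallest slack of a strategy other than $i_t$. Adding a multiple of $\mathbf 1$ to $u_0$ changes none of these quantities.

Fix $k\ge0$, let $\delta\to0$, and put $m=\lfloor\delta^{-1/(k+5)}\rfloor$. All implied constants in this subsection depend only on $k$.

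**Definition 3 (Block).** For $0\le j\le k$, a *block of level $j$* is a skew-symmetric matrix with $3j+3$ strategies and entries in $[-1,1]$, together with a finite orbit $u_0,\dots,u_L$, such that:

1. $L=\Theta(m^{j+2})$, and the total gain $g=\sum_{t<L}\gamma_t$ is $\Theta(m^j)$;
2. $\|\sigma_0\|=O(L)$ and $\|\sigma_L-\sigma_0\|=O(g)$;
3. all margins are $\Omega(1/m)$, and $i_L=i_{L-1}$.

Every block satisfies $g/L=\Theta(m^{-2})$, $\delta L=O(m^{-3})$ and $\delta L^2=O(g/m)$.

**Lemma 5 (Base block).** There is a block of level $0$.

*Proof.* Take $B$ and $u_0=(\frac23,\ \frac13-m^2,\ 0)$. If $r$ were $1$, the leaders would be $R$ for $m^2+1$ steps, $P$ for $m^2+3$ steps, $S$ for $m^2+5$ steps, and then $R$ again. Stop at $L=3m^2+10$. All margins would be at least $1/3$, each of the three changes of leader would gain $2/3$, and $\|\sigma_L-\sigma_0\|$ would be $O(1)$. The true value of $r$ changes each vector by $O(\delta L^2)=O(1/m)$, which preserves the leaders and the required estimates. ∎

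To move up one level, we insert a block into a new Rock-Paper-Scissors game, at the moment when $P$ is about to overtake $R$.

Take a block $(A,u)$ with strategy set $I$. Divide $A$ and $u$ by $10$, so that the entries of $A$ are at most $1/10$. Let $F(D)=rD+1$, and define $\Lambda$ by $F^L(-\Lambda)=\Lambda$. Then $\Lambda=(\frac12+o(1))L$. Put
$$\theta=\frac12\mathbf 1+\frac{\sigma_0-\sigma_L}{2\Lambda},\qquad b=\Lambda\theta-\sigma_0 .$$
Thus $\theta_i=\frac12+O(m^{-2})$ and $-O(L)\le b_i\le L$. Let $\hat A$ be the skew-symmetric matrix on $I\cup\{R,P,S\}$ that equals $A$ on $I$, equals $B$ on the three new strategies, and has
$$\hat A_{io}=(1-\theta_i)B_{Ro}+\theta_iB_{Po}+\delta b_i\qquad(i\in I,\ o\in\{R,P,S\}).\tag{7}$$
Its entries lie in $[-1,1]$. Both $\hat A_{iR}=\theta_i+\delta b_i$ and $\hat A_{Pi}=1-\theta_i-\delta b_i$ are $\frac12+O(m^{-2})$.

To *play* a strategy $i$ means to replace $\hat u$ by $r\hat u+\hat Ae_i$. We will prescribe the plays and then check that they are the leaders. Write $D=\hat u(P)-\hat u(R)$. Playing any strategy other than $S$ replaces $D$ by $F(D)$. We say that $\hat u$ is *at rest* if all the residuals
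$$\rho_i=\hat u(i)-\hat u(R)-\theta_iD-b_i\qquad(i\in I)$$
vanish. By (7), playing $R$, $P$ or $S$ multiplies $\rho$ by $r$, and so preserves rest. At rest, the definitions of $\theta$ and $b$ give
$$\hat u(i)-\hat u(R)=\theta_i(D+\Lambda)-\sigma_0(i),\qquad \hat u(i)-\hat u(P)=(1-\theta_i)(\Lambda-D)-\sigma_L(i).\tag{8}$$
So the strategies of $I$ have the initial slacks of the block when $D=-\Lambda$, and its final slacks when $D=\Lambda$.

**Lemma 6 (Replaying a block).** Let $\nu>0$. Let $\hat u_0$ be at rest with $D=-\Lambda+\phi$, where $\nu\le\phi\le1+\delta\Lambda-r\nu$, and play $i_0,\dots,i_{L-1}$. Then:

(a) $\hat u_L$ is at rest, with $D=\Lambda+r^L\phi$;

(b) at each time $t<L$, the strategy $i_t$ leads all other strategies of $I\cup\{R,P\}$ by $\Omega(\min\{\nu,1/m\})$;

(c) $\sum_{t<L-1}\big(\hat u_{t+1}(i_{t+1})-\hat u_{t+1}(i_t)\big)=g+O(m^{-2})$.

*Proof.* By (8), the restriction of $\hat u_t$ to $I$ equals $u_t+r^t\phi\theta$, up to a multiple of $\mathbf 1$. The coordinates of $\phi\theta$ differ by $O(m^{-2})$, so $i_t$ leads within $I$ by $\Omega(1/m)$. Since $\gamma_{L-1}=0$, the sum in (c) is
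$$g+\phi\sum_{t<L-1}r^{t+1}(\theta_{i_{t+1}}-\theta_{i_t}),$$
and summation by parts gives (c).

At time $L$ we have $D=F^L(-\Lambda+\phi)=\Lambda+r^L\phi$, so $\theta D+b=\Lambda\mathbf 1-\sigma_L+r^L\phi\theta$. Hence the final residual $\rho$ is a multiple of $\mathbf 1$. On the other hand, playing $i'\in I$ replaces $\rho$ by $r\rho+Ke_{i'}$, where
$$K_{ii'}=A_{ii'}+(\theta_{i'}+\delta b_{i'})-(\theta_i+\delta b_i)$$
is skew-symmetric. So the final residual is $Kc$, with $c=\sum_{t<L}r^{L-1-t}e_{i_t}$. As $c^\top Kc=0$ and $c^\top\mathbf 1>0$, it is zero. This proves (a).

For (b), the lead over $R$ is $\theta_{i_0}\phi\ge\nu/3$ at time $0$. Inductively, at time $t+1$ it is at least $r$ times the previous lead plus $\hat A_{i_tR}$, and hence at least $1/3$.

The lead over $P$, denoted by $\ell_t=\hat u_t(i_t)-\hat u_t(P)$, satisfies
$$\ell_{t+1}\le r\ell_t+\tfrac1{10}-\hat A_{Pi_t}\le r\ell_t-\tfrac13 .$$
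It therefore suffices to show that $\ell_{L-1}\ge\nu/3$. Let $i=i_{L-1}=i_L$. From $\sigma_L(i)=0$ we get $b_i=(1-\theta_i)\Lambda$. Since $1-\delta F(D)=r(1-\delta D)$,
$$\hat A_{Pi}=(1-\theta_i)(1-\delta\Lambda)=(1-\theta_i)r^L(1+\delta\Lambda).$$
By (a) and (8), $\ell_L=-(1-\theta_i)r^L\phi$. Thus
$$r\ell_{L-1}=\ell_L+\hat A_{Pi}=(1-\theta_i)r^L(1+\delta\Lambda-\phi)\ge r\nu/3.\qquad∎$$

Next we describe a full turn of the new game. Define three *clocks*, whose sum is zero:
$$C_1=\hat u(R)-\hat u(S),\qquad C_2=D,\qquad C_3=\hat u(S)-\hat u(P).$$
A *round* starts at rest with $0<C_1\le1$, and has three stages:

1. play $R$ until $C_2>-\Lambda$;
2. play $i_0,\dots,i_{L-1}$, and then play $P$ until $C_3>0$;
3. play $S$ until $C_1>0$.

Throughout stage $l$, the clock $C_l$ evolves by $F$. So does the clock that ends the stage, except during the block. The *clearance* of a stage is the smaller of the distances of the ending clock from its threshold, just before and just after the last step.

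**Lemma 7 (One round).** Suppose that $E=C_1-C_2$ lies in $[100L,\ 1/(m\delta)]$ at the start of a round. Suppose also that the initial $C_1$ and the three clearances are at least $\nu>0$. Then the round is an orbit of $\hat A$ with margins $\Omega(\min\{\nu,1/m\})$, length $(3+o(1))E$ and total gain $\Theta(g)$. The slacks of $R,P,S$ sum to $(1+o(1))E$ throughout. The round ends at rest, and the next value of $E$ is
$$E'=E+\Theta(g)-\Theta(\delta E^2),\tag{9}$$
which again lies in $[100L,\ 1/(m\delta)]$.

*Proof.* Over $4E$ steps, replacing $r$ by $1$ changes the clocks by $O(\delta E^2)=O(E/m)$. A play in $I$ adds $(-\frac12,1,-\frac12)+O(m^{-2})$ to the clocks. So, up to errors $o(E)$, the vector $(C_1,C_2,C_3)$ follows the polygon
$$(0,-E,E)\to\big(E-\tfrac L2,-\tfrac L2,L-E\big)\to\big(E-L,\tfrac L2,\tfrac L2-E\big)\to(-E,E,0)\to(0,-E,E).$$
Its sides correspond to $R$, the block, $P$ and $S$. Up to $o(E)$, they take $E-\frac L2$, $L$, $E-\frac L2$ and $E$ steps. We check the leaders on each side.

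- While $R$ is played, it leads $S$ by $C_1\ge\nu$ and $P$ by at least $\Lambda$. By (8), it leads $I$ by at least $\nu/3$.
- The clearance of stage 1 gives the hypothesis of Lemma 6. That lemma handles every competitor during the block except $S$, which trails $R$ by $C_1\ge E/2$.
- While $P$ is played, it leads $R$ by at least $\Lambda$ and $S$ by $-C_3\ge\nu$. Since $D\ge\Lambda+r^L\nu$, it leads $I$ by at least $\nu/3$, by (8).
- While $S$ is played, it leads $P$ and $R$ by at least $\nu$, and it exceeds their average by $(C_3-C_1)/2=E/2+o(E)$. A strategy $i\in I$ exceeds that average by only $(\theta_i-\frac12)D+b_i\le o(E)+L$.

Apart from the gains in Lemma 6(c), there are four changes of leader, each with gain in $[0,1]$. As $g=\Omega(1)$, the total gain is $\Theta(g)$.

Let $M_t$ be the average of the coordinates $R,P,S$ of $\hat u_t$, and let $E_t=3(\max\hat u_t-M_t)$ be the sum of their slacks. At the two ends of the round, $E_t$ equals $E$ and $E'$. Put $b_R=b_P=b_S=0$. If $i$ is played at time $t$ with gain $\hat\gamma_t$, then (7) gives
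$$M_{t+1}=rM_t-\delta b_i,\qquad E_{t+1}=rE_t+3\hat\gamma_t+3\delta b_i.\tag{10}$$
It follows that $E_t=(1+o(1))E$ throughout the round. Discounting therefore removes $(3+o(1))\delta E^2$ in total. The terms $3\delta b_i$ contribute between $-O(\delta L^2)$ and $3\delta L^2$, and $L\le E/100$. This proves (9).

In particular, $E'=(1+o(1))E$. If $E\le200L$, then $\delta E^2=O(g/m)$, so $E'>E$. If $E\ge1/(2m\delta)$, then $\delta E^2=\Omega(mL)$, so $E'<E$. Hence $E'$ stays in the interval. ∎

We do not know the exact times at which the leader changes. We obtain the clearances from an area argument instead.

**Lemma 8 (Slow orbit).** For all sufficiently small $\delta$, some skew-symmetric matrix with $3k+6$ strategies and entries in $[-1,1]$ has an infinite orbit with unique leaders, initial coordinates in $[0,1/\delta]$, and $\delta\max \hat u_t=\Omega(\delta^{3/(k+5)})$ for all $t$.

*Proof.* Take a block of level $j\le k$ and extend it as above. A vector at rest is determined, up to a multiple of $\mathbf 1$, by the point $(C_1,C_2)$. Consider initial points in the rectangle
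$$Q=(0,1)\times(-201L,-200L),$$
which has area $L$. After a fixed sequence of plays, each clock is a nonconstant affine function of the initial point. So the points that ever lead to a zero clearance lie on countably many lines, and we discard them. For every other point, Lemma 7 applies to all rounds and gives an infinite orbit with unique leaders. By (9), the first $m+1$ rounds change $E$ by $O(mg)=o(L)$, and they take $\Theta(mL)$ steps.

We claim that, for some point of $Q$, the initial $C_1$ and all clearances in these rounds are $\Omega(1/m)$. Stage $l$ starts with $C_l\in(\lambda,F(\lambda)]$, where $\lambda\in\{0,-\Lambda\}$ is the threshold of that clock. If the stage lasts $N$ steps, it ends with $C_l\in(F^N(\lambda),F^{N+1}(\lambda)]$. These intervals are disjoint, so the final point determines $N$. Given $N$, the stage multiplies the point by $r^N$ and translates it. Hence every stage is injective.

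Consequently, the map from $Q$ to the end of any of the first $3(m+1)$ stages is injective, and it multiplies areas by at least $r^{O(mL)}\ge1/2$. At the end of such a stage all clocks are $O(L)$, so the final points with clearance below $\nu$ occupy area $O(\nu L)$. The initial points with $C_1<\nu$, or with one of these clearances below $\nu$, therefore have area $O(m\nu L)$. This is less than $L$ when $\nu$ is a small constant times $1/m$, which proves the claim.

If $j<k$, start at such a point, and run $m$ rounds and one further step. This orbit has length $\Theta(mL)$, gain $\Theta(mg)$, margins $\Omega(1/m)$ and initial slacks $O(L)$. Its last two leaders are $R$. Both of its ends are at rest with leader $R$, and their clocks differ by $O(mg)$. By (8), their slack vectors also differ by $O(mg)$. It is thus a block of level $j+1$. Starting from Lemma 5, we obtain a block of level $k$.

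For $j=k$, take any of the infinite orbits above, shifted so that $\min\hat u_0=0$. Its initial coordinates are $O(L)$, and hence at most $1/\delta$. By (10) and $b_i\le L$, we have $M_t\ge-L$ for all $t$. By Lemma 7, $E_t\ge99L$ for all $t$. Therefore $\max\hat u_t=M_t+E_t/3\ge L$, and $\delta L=\Theta(m^{-3})=\Theta(\delta^{3/(k+5)})$. ∎

### 4.3 Worst-case Complexity

**Theorem 3 (Lower bound for all $\delta$-greedy rules).** For every integer $k\ge0$ there is $c_k>0$ with the following property. For every $\delta\in(0,1)$ there is a game with at most $9k+19$ strategies per player and payoffs in $[0,1]$, and a pure initial profile, from which every $\delta$-greedy rule meets only unique best responses and satisfies
$$\psi(z_t)\ge c_k\,\delta^{3/(k+5)}+\tfrac1{16}(1-\delta)^t\qquad\text{for all }t.$$

*Proof.* For $\delta$ below a threshold depending on $k$, apply Lemma 4 to the orbit of Lemma 8. For larger $\delta$, apply it to the $1\times1$ zero matrix with $u_0=0$. The term $\delta/16$ then gives the bound, after decreasing $c_k$. ∎

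For the upper bound, let $\bar\eta$ be the largest $\eta\in[0,1]$ such that the selected pair is still a pair of best responses at $z(\eta)$. The *cautious rule* takes the step $\max\{\delta,\bar\eta\}$. It is $\delta$-greedy by Lemma 1. We analyze it by Robinson's induction.

**Lemma 9 (Convergence of the cautious rule).** Consider a game with payoffs in $[0,1]$ in which the players have at most $N$ strategies together. Let $\epsilon\in(0,1)$, $\beta=1/\lceil16N/\epsilon\rceil$ and $\delta=\beta^{N-1}/2$. From any initial profile and with any tie-breaking, the cautious rule satisfies $\psi(z_t)\le(1-\delta)^t+\epsilon/2$.

*Proof.* A step of size $1$ ends at a profile with gap zero, from which we can restart the argument. So assume that there is no such step, and weight the profiles as in the proof of Theorem 1. Adding the weight of each step continuously gives a path $(X(s),Y(s))$, indexed by the total weight $s\ge1$, whose derivative is the selected pair. Let
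$$\Psi(s)=\max_ie_i^\top AY(s)-\min_jX(s)^\top Ae_j ,$$
which is $s$ times the gap. The slack of a strategy, meaning its distance from the relevant maximum or minimum, is $1$-Lipschitz in $s$. A strategy being played has slack at most $\delta s$, since it can stop being a best response only during a step of size $\delta$.

Fix $s_0\ge1$ and put $\ell_l=\beta^{N-l}s_0$. Within $[s_0,2s_0]$, played strategies have slack at most $\ell_1$. We claim that if at most $l$ strategies are played in a subinterval $[s',s'']$ of length at most $\ell_l$, then $\Psi(s'')-\Psi(s')\le4l\beta\ell_l$. For $l=1$ the interval has length zero. For $l\ge2$, cut it into at most $1/\beta$ pieces of length at most $\ell_{l-1}$.

Suppose that some piece uses all the strategies played in $[s',s'']$, and let $s^*$ be the right end of the last such piece. All these strategies have slack at most $2\ell_{l-1}$ at $s^*$. If $(\bar x,\bar y)$ is the average play over $[s',s^*]$, then
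$$\Psi(s^*)-4\ell_{l-1}\le\bar x^\top AY(s^*)-X(s^*)^\top A\bar y=\bar x^\top AY(s')-X(s')^\top A\bar y\le\Psi(s').$$
If there is no such piece, let $s^*=s'$. Each piece after $s^*$ uses at most $l-1$ strategies, so by induction these pieces add at most $4(l-1)\ell_{l-1}$ in total. As $\ell_{l-1}=\beta\ell_l$, the claim follows.

Taking $l=N$ and summing over $s_0=1,2,4,\dots$ gives $\Psi(s)\le\Psi(1)+8N\beta s\le\psi(z_0)+\epsilon s/2$. After $t$ steps, $s\ge(1-\delta)^{-t}$, and dividing by $s$ completes the proof. ∎

**Corollary 2 (Optimal exponent).** Fix $n\ge19$ and let $\epsilon\to0$. Consider $\delta$-greedy rules with $\delta$ depending only on $n$ and $\epsilon$, on games with at most $n$ strategies per player and payoffs in $[0,1]$. In the worst case over games and initial profiles, every such rule needs $\Omega_n(\epsilon^{-n/27})$ iterations to reach a gap of at most $\epsilon$, if it reaches it at all. The cautious rule needs $O_n(\epsilon^{-2n})$ iterations.

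*Proof.* Apply Theorem 3 with $k=\lfloor(n-19)/9\rfloor$, so that $k+5\ge n/9$. Reaching gap $\epsilon$ requires $\delta\le(\epsilon/c_k)^{(k+5)/3}$. It also requires $(1-\delta)^t\le16\epsilon$, and hence $t=\Omega(1/\delta)$. For the upper bound, Lemma 9 with $N=2n$ gives $O_n(\epsilon^{-(2n-1)}\log(1/\epsilon))$ iterations. ∎

## 5 Discussion and Future Work

The square of Table 1 shows that an exact line search can lose the convergence of Fictitious Play altogether. Stopping at the first change of best responses restores convergence to any prescribed accuracy. By Corollary 2, however, no $\delta$-greedy rule with $\delta$ chosen independently of the game has a rate whose exponent is independent of the dimension.

Our examples do not conflict with the experiments of Markakis and Santorinaios on random games. Game (1) is not generic, and the other games depend on $\delta$.

Two questions remain about the order of the quantifiers. First, Theorem 1 covers arbitrary tie-breaking with a fixed $\delta$, and adaptive $\delta_t$ with lexicographic tie-breaking. We do not know a game that defeats all small adaptive $\delta_t$ and all tie-breaking rules at once. Second, we do not know whether a single game can force the lower bound of Corollary 2 on the cautious rule when $\delta$ is tuned to that game.
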